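# Feasible Sets under the Constant Rank Constraint Qualification Are Locally $C^1$-Diffeomorphic to Polyhedra

Claude

*Autonomous unpublished manuscript*

This paper studies the local shape of a set defined by finitely many equations and inequalities that satisfy the constant rank constraint qualification (CRCQ). For $C^1$ or $C^{1,1}$ constraints, we prove that a local diffeomorphism of the same class carries the set onto its polyhedral tangent cone. For $C^2$ constraints we give such a $C^{1,1}$ map in closed form, and it preserves Lagrange multipliers. A $C^2$ diffeomorphism need not exist, even for convex quadratic constraints. For $C^k$ constraints, a $C^k$ diffeomorphism exists exactly when a finite linear system, built from Taylor coefficients at the reference point, is solvable. For $C^\infty$ or analytic constraints, solvability at one finite order, which we determine sharply, yields a diffeomorphism of the same class. In these two classes no condition is needed if the active Jacobian is totally unimodular. We apply the results to variational conditions over a fixed set.

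Key words: constant rank constraint qualification; diffeomorphism; polyhedral cone; cone reducibility; finite determinacy; variational condition

MSC Subject Classification: Primary: 90C31; Secondary: 49J53, 58K40, 90C30

---

## 1. Introduction

Janin's constant rank constraint qualification (CRCQ) [9] has two model cases: linear constraints, and constraints with linearly independent gradients. In both, the feasible set is a polyhedron in suitable local coordinates; see [18]. Much of the theory of the CRCQ recovers features of these cases one at a time, such as piecewise smoothness of the Euclidean projector [12, 17]. Lu [11] showed that the active index sets near a point correspond to the faces of the normal cone, just as for a polyhedron. The introduction of that paper expressly leaves aside the question of whether this resemblance comes from a diffeomorphism. We answer that question, and determine how smooth the diffeomorphism can be.

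The classical rank theorem flattens the common zero set of one subfamily of constraints. Janin's argument, and the feasible arc constructions that continue in [2], choose this subfamily anew for each direction. The reductions in [1, 12, 13] replace the system by one that satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) or the CRCQ, but the new system is still nonlinear. Here one map must flatten all the constraints, which may outnumber the variables. We know of no earlier theorem that does this under the CRCQ.

The set under study is
$$S=\{x\in\mathbb R^n\mid g_i(x)\le 0,\ i\in I,\quad g_i(x)=0,\ i\in J\},$$
where $I$ and $J$ are disjoint finite sets and each $g_i$ is at least $C^1$. We take the reference point to be the origin and discard inactive constraints, so that $g(0)=0$. Functions, and identities between sets, are understood on a sufficiently small neighborhood of $0$. Put $E=I\cup J$ and
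$$a_i=\nabla g_i(0),\qquad \ell_i(y)=\langle a_i,y\rangle,\qquad Z_i=\{x\mid g_i(x)=0\}.$$
Let $A$ be the matrix with rows $a_i^T$, and let
$$T=\{y\in\mathbb R^n\mid \ell_i(y)\le0,\ i\in I,\quad \ell_i(y)=0,\ i\in J\}.$$

**DEFINITION 1.1** *The CRCQ holds if, for every $K\subset E$, the rank of $\{\nabla g_i(x),\ i\in K\}$ is constant for $x$ near $0$.*

Under the CRCQ, $T$ is the tangent cone to $S$ at $0$, and $a_i=0$ forces $g_i\equiv0$.

**DEFINITION 1.2** *A chart is a $C^1$ map $\Phi$ from a neighborhood of $0$ in $\mathbb R^n$ to $\mathbb R^n$, with $\Phi(0)=0$ and $\nabla\Phi(0)=I_n$. It straightens $g$ if*
$$\operatorname{sgn} g_i(x)=\operatorname{sgn}\ell_i(\Phi(x))\quad\text{for all } i\in E\text{ and all }x\text{ near }0.$$
*A $C^k$ chart $P$ straightens $g$ to order $k$ if, for each $i\in E$,*
$$\ell_i(P(x))=o(\|x\|^k)\quad\text{as }x\to0\text{ in }Z_i. \tag{1}$$

A straightening carries $S$ onto $T$ and preserves active index sets. Condition (1) involves only the Taylor polynomial of $P$ of degree $k$. If $g$ is $C^k$ and $a_i\ne0$, then $Z_i$ is a $C^k$ graph over $\ker\ell_i$, and (1) says that the Taylor polynomial of $\ell_i\circ P$ along this graph vanishes. Thus (1) is a finite system of linear equations in the coefficients of $P$. For $k=1$ the identity map solves it.

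Section 2 proves that, for $C^k$ constraints under the CRCQ, solvability of (1) implies the existence of a $C^k$ straightening. The case $k=1$ identifies the sets that admit a $C^1$ description satisfying the CRCQ: they are exactly the sets locally $C^1$-diffeomorphic to polyhedra. For $C^2$ constraints, Theorem 2.2 obtains a $C^{1,1}$ straightening from one least squares problem.

Section 3 treats higher smoothness, still under the CRCQ. For $C^\infty$ or analytic constraints, Theorem 3.1 reduces the problem to one finite order, and Theorem 3.2 shows that total unimodularity of $A$ removes all obstructions. Theorem 3.3 gives the exact criterion for the set $S$ itself. Example 3.1 shows that both the class $C^{1,1}$ and the finite order are best possible.

Section 4 reduces variational conditions over $S$ to variational inequalities over a polyhedral cone. All results concern a fixed set. They apply to each member of a parametric family as in [11], but we make no claim about the dependence of the chart on the parameter.

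We write $g_K$ and $A_K$ for the components and rows indexed by $K$, and $A^+$ for the Moore–Penrose inverse. The class $C^{k,1}$ consists of $C^k$ maps with locally Lipschitz $k$th derivatives. The symbol $\mathcal C$ denotes one of the classes $C^k$, $C^{k,1}$ ($k\ge1$), $C^\infty$, or real analytic. *Changing coordinates* means replacing $g$ by $g\circ\sigma^{-1}$, for a chart $\sigma$ of the same class as $g$. This preserves $A$, the CRCQ, and the existence of straightenings, exact or to a given order.

## 2. Constraints and their linearizations

The main result of this section is Theorem 2.1. Its proof uses the following lemma, whose part (b) is the classical rank theorem.

**LEMMA 2.1** *Let $g$ be of class $\mathcal C$ and satisfy the CRCQ.*

(a) *A chart $\Phi$ straightens $g$ if and only if $\ell_i\circ\Phi$ vanishes on $Z_i$ for each $i$.*

(b) *Let $B\subset K\subset E$, where $\{a_i,\ i\in B\}$ is a basis of $V=\operatorname{span}\{a_i,\ i\in K\}$. Let $\pi$ be the orthogonal projector onto $V$. After a change of coordinates, $g_B(x)=A_Bx$ and $g_K(x)=g_K(\pi x)$. In particular, $g_K$ is a function of class $\mathcal C$ of $g_B$.*

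(c) *Suppose that $\mathcal C\subset C^k$, that $g$ has a straightening of class $\mathcal C$, and that $P$ straightens $g$ to order $k$. Then $g$ has a straightening $\Phi$ of class $\mathcal C$ with $\Phi(x)-P(x)=o(\|x\|^k)$.*

PROOF. For (a), necessity is clear. For sufficiency we may suppose $a_i\neq0$. Near $0$, both $g_i$ and $\ell_i\circ\Phi$ increase strictly in the direction $a_i$, and each nearby line in that direction meets $Z_i$ near $0$. On such a line the two functions have the same zero, hence the same sign.

For (b), use the chart $\sigma(x)=x+A_B^+(g_B(x)-A_Bx)$, which satisfies $A_B\sigma=g_B$. In the new coordinates the CRCQ puts $\nabla g_i(x)$ in $V$ for all $i\in K$. So $g_K$ is constant along $V^\perp$.

For (c), let $\Psi$ be the given straightening, and let $R$ be the Taylor polynomial of degree $k$ of $P\circ\Psi^{-1}$. The polynomial $\ell_i\circ R$ is $o(\|y\|^k)$ on the subspace $\ker\ell_i$, so it vanishes there. By (a), $\Phi=R\circ\Psi$ has the required properties. $\square$

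When passing from (1) to an exact straightening, we may assume that $\operatorname{rank}A=n$. Indeed, apply part (b) with $K=E$. The system $g|_V$ satisfies the CRCQ, its gradients $a_i$ span $V$, and $\pi P|_V$ straightens it to order $k$. If $\Psi$ straightens $g|_V$, then $x\mapsto\Psi(\pi x)+x-\pi x$ straightens $g$. This reduction leaves $E$ and $\operatorname{rank}A$ unchanged.

**THEOREM 2.1** *Let $k\ge1$, and let $g$ be of class $C^k$ or $C^{k,1}$ and satisfy the CRCQ. Then $g$ has a straightening of the same class if and only if it can be straightened to order $k$.*

PROOF. Necessity is clear. For sufficiency, let $P$ be a polynomial chart satisfying (1). We use induction on $|E|$, for all dimensions at once. The cases $E=\emptyset$ and $A=0$ are trivial, so by the preceding reduction we may assume that $\operatorname{rank}A=n\ge1$.

For each $j\in E$, the induction hypothesis and Lemma 2.1(c) give a straightening $\Phi_j$ of $g_{E\setminus\{j\}}$, of the required class, such that
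$$\Delta_j(x):=\Phi_j(x)-P(x)=o(\|x\|^k).$$

The open sets $\{\ell_j\neq0\}$ cover the unit sphere. Choose a $C^\infty$ partition of unity $\{\chi_j\}$ on the sphere subordinate to this cover, and extend it to $\mathbb R^n\setminus\{0\}$ by $\chi_j(x)=\chi_j(x/\|x\|)$. There is $c>0$ such that $|\ell_j(x)|\ge c\|x\|$ whenever $\chi_j(x)\ne0$. On $Z_j$ we have $\ell_j(x)=o(\|x\|)$. Hence $\chi_j$ vanishes on $Z_j\setminus\{0\}$ near $0$.

Define $\Phi(0)=0$ and, for $x\neq0$,
$$\Phi(x)=\sum_{j\in E}\chi_j(x)\Phi_j(x)=P(x)+\sum_{j\in E}\chi_j(x)\Delta_j(x).$$
If $x\in Z_i\setminus\{0\}$, then $\chi_i(x)=0$, and $\ell_i(\Phi_j(x))=0$ for every $j\ne i$. Thus $\ell_i(\Phi(x))=0$.

It remains to check smoothness. We have $\nabla^m\chi_j(x)=O(\|x\|^{-m})$ for all $m$, and $\nabla^m\Delta_j(x)=o(\|x\|^{k-m})$ for $m\le k$. Leibniz's rule gives
$$\nabla^m(\chi_j\Delta_j)(x)=o(\|x\|^{k-m}),\qquad 0\le m\le k.$$
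So $\chi_j\Delta_j$ is $C^k$ and its derivatives up to order $k$ vanish at $0$. Therefore $\Phi$ is a $C^k$ chart, and it straightens $g$ by Lemma 2.1(a).

In the $C^{k,1}$ case, $\nabla^k\Delta_j$ is Lipschitz and $\nabla^m\Delta_j(x)=O(\|x\|^{k+1-m})$ for $m\le k$. By Leibniz's rule, $\nabla^k(\chi_j\Delta_j)$ is then locally Lipschitz on a punctured ball, with a uniform constant. Being continuous at $0$, it is Lipschitz on the ball. $\square$

Using the flatness of a remainder to absorb a singularity at the origin is a familiar device in the theory of jets; see [10]. The CRCQ is what allows the induction: a subsystem of lower rank is exactly a cylinder over a system in fewer variables.

**COROLLARY 2.1** *Let $\mathcal C$ be $C^1$ or $C^{1,1}$.*

(a) *Every system of class $\mathcal C$ that satisfies the CRCQ has a straightening of class $\mathcal C$.*

(b) *A set has a description near one of its points by constraints of class $\mathcal C$ satisfying the CRCQ if and only if a local diffeomorphism of class $\mathcal C$ carries it, near that point, onto a polyhedral convex set.*

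PROOF. For (a), take $k=1$ and $P(x)=x$ in Theorem 2.1. This also gives necessity in (b). Conversely, affine constraints composed with a diffeomorphism satisfy the CRCQ. $\square$

In particular, the active index sets of $S$ near $0$ are those of $T$, which recovers the face correspondence of [11, Theorem 2.1]. The MFCQ cannot replace the CRCQ here.

**EXAMPLE 2.1** *The constraints $\pm x_1x_2-x_3\le0$ satisfy the MFCQ at $0$, and the tangent cone is a half-space. If $S$ were locally $C^1$-diffeomorphic to a polyhedron, its boundary would therefore be a $C^1$ surface. But the boundary is the graph of $|x_1x_2|$.*

For $C^2$ constraints the recursion can be replaced by a formula. Let $Y$ be the range of $A$, and let $v(x)$ be the unique solution of
$$\min_v\ \sum_{i:\,g_i(x)\ne0}\Big(\frac{v_i}{g_i(x)}-1\Big)^2\quad\text{s.t. } v\in Y,\quad v_i=0\text{ whenever }g_i(x)=0. \tag{2}$$
Put
$$\Phi(x)=x+A^+(v(x)-Ax), \tag{3}$$
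so that $A\Phi=v$. When $\operatorname{rank}A=n$ and no constraint vanishes at $x$, this reads
$$\Phi(x)=\Big(\sum_{i\in E}\frac{a_ia_i^T}{g_i(x)^2}\Big)^{-1}\sum_{i\in E}\frac{a_i}{g_i(x)}.$$

We will use a theorem of Stewart [22] and Todd [23]: for a fixed subspace $Y$, the projectors $Q_D$ onto $Y$ along $DY^\perp$ are uniformly bounded as $D$ ranges over all positive diagonal matrices.

**THEOREM 2.2** *Let $g$ be $C^2$ and satisfy the CRCQ. Then (3) is a $C^{1,1}$ straightening of $g$, and there is $\kappa$ such that, near $0$,*
$$|\ell_i(\Phi(x))-g_i(x)|\le\kappa\, g_i(x)^2,\qquad i\in E. \tag{4}$$
*In particular,*
$$\nabla\Phi(x)^Ta_i=\nabla g_i(x)\quad\text{whenever }g_i(x)=0. \tag{5}$$

PROOF. For $0<\epsilon\le1$, let $D(x)$ be diagonal with entries $d_i=g_i(x)^2+\epsilon^2$. Decompose
$$g=v_\epsilon+Dw,\qquad v_\epsilon\in Y,\quad w\in Y^\perp. \tag{6}$$
Both $v_\epsilon$ and $w$ are $C^2$ in $x$. Primes will denote derivatives along a fixed unit vector. All estimates are uniform in that vector, in $\epsilon$, and in $x$ in a small ball. We show that $v_\epsilon''=O(1)$.

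Fix $x$ and $\epsilon$. Among the sets $B$ that index a basis of the rows of $A$, choose one minimizing $\sum_{i\in B}d_i$. For $j\notin B$, write $a_j=\sum_{i\in K_j}c_{ji}a_i$ with $K_j\subset B$ and all $c_{ji}\ne0$. Put
$$\rho_j(y)=y_j-\sum_{i\in K_j}c_{ji}y_i,\qquad y\in\mathbb R^E.$$
The common kernel of the $\rho_j$ is $Y$. Any $i\in K_j$ can be exchanged for $j$ in $B$, so $d_i\le d_j$ for $i\in K_j$.

By Lemma 2.1(b), $g_j$ is a $C^2$ function of $g_{K_j}$, with value $0$ and gradient $(c_{ji})$ at the origin. There are finitely many pairs $(B,j)$, so
$$\rho_j(g)=O(\|g_{K_j}\|^2)=O(d_j),\qquad \rho_j(g')=O(\|g_{K_j}\|)=O(d_j^{1/2}). \tag{7}$$

Define $z_B=0$ and $z_j=\rho_j(g)/d_j$ for $j\notin B$. Then $z=O(1)$ and $g-Dz\in Y$. By (6), $z-w\in D^{-1}Y$. Since $Q_D^T$ is the projector onto $D^{-1}Y$ along $Y^\perp$,
$$w=z-Q_D^Tz=O(1). \tag{8}$$

Next, differentiating (6) gives $g'-D'w=v_\epsilon'+Dw'$. Because $d_i'=2g_ig_i'=O(d_i^{1/2})$, equations (7) and (8) yield $\rho_j(g'-D'w)=O(d_j^{1/2})$. As before, there is $\tilde z=O(1)$ with $g'-D'w-D^{1/2}\tilde z\in Y$. Hence $Dw'-D^{1/2}\tilde z\in Y$. Taking the inner product with $w'\in Y^\perp$ shows that $\|D^{1/2}w'\|\le\|\tilde z\|$, and so $D'w'=O(1)$. Differentiating once more and applying $Q_D$, we obtain
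$$v_\epsilon''=Q_D(g''-D''w-2D'w')=O(1).$$

At the origin $w=0$, $v_\epsilon=0$ and $\nabla v_\epsilon=A$. By the Arzelà–Ascoli theorem, along some sequence $\epsilon\to0$ the maps $v_\epsilon$ converge in $C^1$ to a $C^{1,1}$ map $\hat v$, with $\hat v(0)=0$ and $\nabla\hat v(0)=A$. By (6) and (8), $|\hat v_i-g_i|\le\kappa g_i^2$. In particular, $\hat v(x)$ is feasible in (2).

Equation (6) says that $v_\epsilon(x)$ minimizes $\sum_i(u_i-g_i)^2/d_i$ over $u\in Y$. For every $u$ feasible in (2), therefore,
$$\sum_{g_i\ne0}\frac{(v_{\epsilon,i}-g_i)^2}{d_i}\le\sum_{g_i\ne0}\frac{(u_i-g_i)^2}{d_i}.$$
Passing to the limit gives $\hat v=v$. Thus $\Phi$ is a $C^{1,1}$ chart satisfying (4). The equality of signs and (5) both follow from (4). $\square$

## 3. Smoothness of the diffeomorphism

Theorem 2.1 poses one linear system for each order of differentiability. In this section we show that only finitely many of them matter.

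We begin with an algebraic lemma. It is a form of the known regularity bounds for vector fields tangent to a hyperplane arrangement [5, 21]. We include a proof, which follows the approximation method of Derksen and Sidman [5]. Let $\mathcal R=\mathbb R[x_1,\dots,x_n]$, graded by degree, and let $\mathfrak m=(x_1,\dots,x_n)$.

**LEMMA 3.1** *Let $U$ be a real vector space of dimension $\nu$. Given finitely many vectors $c_i\in U$ and linear forms $\ell_i$, define the graded module*
$$\mathcal M=(\mathcal R\otimes U)\Big/\sum_i\mathcal R\,(\ell_i\otimes c_i).$$
*Let $\mathcal H$ be the submodule of elements annihilated by some power of $\mathfrak m$. Then its homogeneous part $\mathcal H_t$ is zero for every $t\ge\nu$.*

PROOF. We use induction on $n+\nu$. The cases $\nu=0$ and $n=0$ are immediate. Discard the indices with $c_i=0$. If the remaining $\ell_i$ do not generate $\mathfrak m$, we may assume that they do not involve $x_n$. Multiplication by $x_n$ is then injective on $\mathcal M$, so $\mathcal H=0$.

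Suppose that they generate $\mathfrak m$. The module $\mathcal M/\mathcal Rc_i$ has the same form as $\mathcal M$, with $U/\mathbb Rc_i$ in place of $U$. By induction, $\mathcal H_t\subset\mathcal Rc_i$ for $t\ge\nu-1$, so $\ell_i\mathcal H_t=0$. This holds for each $i$, and hence
$$\mathfrak m\mathcal H_t=0\quad\text{for }t\ge\nu-1. \tag{9}$$

The ideal $\mathfrak m$ is not an associated prime of $\mathcal M/\mathcal H$. Since $\mathbb R$ is infinite, some nonzero linear form $z$ acts injectively on this quotient. The module $\mathcal M/z\mathcal M$ has the form in the statement, in $n-1$ variables. By induction, each $h\in\mathcal H_t$ with $t\ge\nu$ can be written $h=zh'$, with $h'$ of degree $t-1$. The choice of $z$ gives $h'\in\mathcal H$, and (9) gives $h=0$. $\square$

Let $\mathcal E$ be the ring of $C^\infty$ germs, or the ring of real analytic germs, at $0$. Both rings are flat over $\mathcal R$. This is classical for analytic germs, and follows for $C^\infty$ germs from Malgrange's theorem [15, Chapter VI]. We use flatness in two forms.

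**F1** Each solution over $\mathcal E$ of a finite homogeneous linear system with polynomial coefficients is an $\mathcal E$-linear combination of polynomial solutions.

**F2** For ideals $\mathfrak a,\mathfrak b$ of $\mathcal R$, one has $\mathfrak a\mathcal E\cap\mathfrak b\mathcal E=(\mathfrak a\cap\mathfrak b)\mathcal E$.

**THEOREM 3.1** *Let $g$ be $C^\infty$ or real analytic and satisfy the CRCQ. Put $\nu=|E|-\operatorname{rank}A$ and $k=\max\{1,\nu-1\}$. Then $g$ has a straightening of its own class if and only if it can be straightened to order $k$. In particular, it has one whenever $\nu\le2$.*

PROOF. Only sufficiency needs proof, and we use induction on $|E|$. Deleting a constraint does not increase $\nu$, so the induction hypothesis applies to every proper subsystem. If $\nu=0$, use Lemma 2.1(b). We may therefore assume that $\nu\ge1$, that all $a_i$ are nonzero, and that $\operatorname{rank}A=n$.

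Choose $e\in E$ such that the $a_i$ with $i\in E':=E\setminus\{e\}$ still span $\mathbb R^n$. By induction and Lemma 2.1(c), $g_{E'}$ has a straightening of the required class that agrees to order $k$ with a solution of (1). Change coordinates by it. Then $Z_i=\ker\ell_i$ for $i\in E'$, and the identity straightens $g$ to order $k$. Writing $Z_e$ as a graph over $\ker\ell_e$, we get
$$Z_e=\{x\mid\gamma(x)=0\},\qquad\gamma=\ell_e+p,\qquad p\in\mathfrak m^{k+1}\mathcal E. \tag{10}$$
We will remove $p$ without moving the other hyperplanes.

For $F\subset E'$, define
$$\mathcal D(F)=\{\theta\in\mathcal R^n\mid\ell_i(\theta)\in\ell_i\mathcal R\text{ for all }i\in F\},\qquad\mathfrak a(F)=\{\ell_e(\theta)\mid\theta\in\mathcal D(F)\}.$$
The module $\mathcal D(F)$ is graded and contains $\theta(x)=x$. So $\mathfrak a(F)$ is a homogeneous ideal containing $\ell_e$. Put
$$\mathfrak a=\mathfrak a(E'),\qquad\mathfrak b=\bigcap_{j\in E'}\mathfrak a(E'\setminus\{j\}).$$

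First we show that $p\in\mathfrak b\mathcal E$. For $j\in E'$, induction gives a straightening $\Phi_j$ of $g_{E\setminus\{j\}}$ with components in $\mathcal E$. By Hadamard's lemma, $\ell_e(\Phi_j)=u\gamma$ with $u\in\mathcal E$ and $u(0)=1$, and $\ell_i(\Phi_j)\in\ell_i\mathcal E$ for $i\in E'\setminus\{j\}$. By F1, $\Phi_j/u$ is an $\mathcal E$-linear combination of elements of $\mathcal D(E'\setminus\{j\})$. Hence $\gamma\in\mathfrak a(E'\setminus\{j\})\mathcal E$. Now F2 gives $\gamma\in\mathfrak b\mathcal E$, and so $p=\gamma-\ell_e\in\mathfrak b\mathcal E$. By (10) and F2 again,
$$p\in(\mathfrak b\cap\mathfrak m^{k+1})\mathcal E. \tag{11}$$

Next we show that
$$\mathfrak b\cap\mathfrak m^{k+1}\subset\mathfrak a. \tag{12}$$
If $\theta\in\mathcal D(E'\setminus\{j\})$, then multiplying $\theta$ by the linear form $\ell_j$ gives an element of $\mathcal D(E')$. The forms $\ell_j$, $j\in E'$, generate $\mathfrak m$, so $\mathfrak m\mathfrak b\subset\mathfrak a$.

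Apply Lemma 3.1 with $U=\mathbb R^E/\operatorname{range}A$, taking for $c_i$ the class of the $i$th unit vector $\mathbf e_i$. A polynomial $q$ satisfies $qc_e=0$ in $\mathcal M$ exactly when
$$q\mathbf e_e=A\theta+\sum_{i\in E}w_i\ell_i\mathbf e_i$$
for some $\theta\in\mathcal R^n$ and $w_i\in\mathcal R$. Since $\ell_e\in\mathfrak a$, this is equivalent to $q\in\mathfrak a$. Now let $q\in\mathfrak b$ be homogeneous of degree at least $k+1\ge\nu$. Then $\mathfrak m$ annihilates $qc_e$, so $qc_e=0$ by the lemma. This proves (12).

By (11) and (12), $p=\ell_e(\theta)$, where $\theta$ is an $\mathcal E$-linear combination of homogeneous elements of $\mathcal D(E')$ of degree at least $2$. The map $\Phi(x)=x+\theta(x)$ is a chart. It satisfies $\ell_e(\Phi)=\gamma$, and $\ell_i(\Phi)\in\ell_i\mathcal E$ for $i\in E'$. By Lemma 2.1(a), it straightens $g$. $\square$

The next theorem needs no bound on $\nu$ and no Taylor coefficients beyond the first order. Recall that a matrix is totally unimodular if all its minors lie in $\{0,1,-1\}$, as happens for network flow and assignment constraints. The rescaling step in the proof is the standard argument for uniqueness of unimodular representations; see [4].

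**THEOREM 3.2** *Let $g$ be $C^\infty$ or real analytic and satisfy the CRCQ. If $A$ is totally unimodular, then $g$ has a straightening of its own class.*

PROOF. Let $B$ index a basis of the rows of $A$. By Lemma 2.1(b), we may assume that $g_B(x)=A_Bx$ and $\nabla g_{E\setminus B}(x)=C(x)A_B$, where $C$ has the class of $g$.

Choose $|B|$ columns in which $A_B$ is nonsingular. By Cramer's rule, each minor of $C(0)$ is, up to sign, a quotient of two maximal minors of $A$ in those columns. So $C(0)$ is totally unimodular. A square submatrix of $C(x)$ with rows $K$ and columns $K'$ is singular exactly when the gradients indexed by $K\cup(B\setminus K')$ are dependent. By the CRCQ, this property does not depend on $x$. In particular, the zero pattern of $C(x)$ is constant.

Form the bipartite graph with an edge $ij$ for each nonzero entry, and put $\omega_{ij}(x)=\log(C_{ij}(x)/C_{ij}(0))$. A chordless cycle determines a square submatrix whose determinant has exactly two nonzero terms. At $x=0$ each term is $\pm1$, so total unimodularity forces them to cancel. They therefore cancel for every $x$, and the alternating sum of the $\omega_{ij}(x)$ around the cycle is zero. Splitting along chords extends this to all cycles.

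Summing along a spanning forest now gives functions $\alpha_i$, $i\in E$, of the class of $g$, with $\alpha_i(0)=0$ and $\omega_{ij}=\alpha_i-\alpha_j$ on every edge. Define
$$\Lambda(x)=\operatorname{diag}(\exp\alpha_i(x)),\qquad X(x)=I_n+A_B^+(\Lambda_{BB}(x)-I_{|B|})A_B.$$
Then $X(0)=I_n$ and $A_BX=\Lambda_{BB}A_B$, which gives $\nabla g(x)X(x)=\Lambda(x)A$.

For small $y$, solve $\dot\xi=X(\xi)y$ with $\xi(0)=0$, and put $\Gamma(y)=\xi(1)$. The map $\Gamma$ has the class of $g$, and $\Gamma(y)=y+O(\|y\|^2)$. Moreover,
$$g_i(\Gamma(y))=\ell_i(y)\int_0^1\exp\alpha_i(\xi(t))\,dt.$$
Hence $\Gamma^{-1}$ straightens $g$. $\square$

A straightening also flattens redundant constraints, which a diffeomorphism of $S$ alone need not do. To state the exact result for the set, let $\operatorname{lin}T=T\cap(-T)$ and
$$\delta=(\text{number of facets of }T)-\dim T+\dim\operatorname{lin}T.$$

**THEOREM 3.3** *Let $k\geq 1$, and let $g$ be $C^k$ and satisfy the CRCQ. The following are equivalent.*

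(a) *A local $C^k$ diffeomorphism fixing $0$ carries $S$ onto some closed cone.*

(b) *There is a polynomial chart $P$ of degree at most $k$ such that $\ell_i(P(x))=o(\|x\|^k)$ on $S\cap Z_i$ for each $i\in E$.*

(c) *A $C^k$ chart carries $S$ onto $T$.*

*Suppose that these conditions hold. If $g$ is $C^{k,1}$, the chart in (c) can be chosen $C^{k,1}$. If $g$ is $C^\infty$ or real analytic and $k\ge\delta-1$, it can be chosen of the class of $g$.*

PROOF. Clearly (c) implies (a).

Proof that (a) implies (b). After composition with a linear map, the given diffeomorphism is a chart $\Phi$. Let $\Psi$ be a $C^1$ straightening of $g$. The chart $\Theta=\Phi\circ\Psi^{-1}$ carries $T$ onto a closed cone, and comparing tangent cones at $0$ shows that this cone is $T$.

For $y\in T$, the matrix $\nabla\Theta(y)$ maps the tangent cone to $T$ at $y$ onto the tangent cone at $\Theta(y)$. There are finitely many such cones, all closed, and $\nabla\Theta(y)\to I_n$ as $y\to0$. So the two cones coincide for small $y$, and the normal cones satisfy $N_T(y)=N_T(\Theta(y))$. If $\ell_i(y)=0$, then $a_i\in N_T(\Theta(y))$, and hence $\ell_i(\Theta(y))=0$ because $T$ is a cone. Thus $\ell_i\circ\Phi$ vanishes on $S\cap Z_i$, and the Taylor polynomial of $\Phi$ satisfies (b).

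Proof that (b) implies (c). Let $W=\operatorname{span}T$, with orthogonal projector $\pi$. Choose $B\subset E$ such that $\{a_i,\ i\in B\}$ is a basis of $W^\perp$. Let $F\subset I$ consist of one defining inequality for each facet of $T$. Then
$$T=\{y\mid A_By=0,\ A_Fy\le0\}.$$
Change coordinates so that $g_B(x)=A_Bx$; this preserves (b). A $C^1$ straightening preserves all signs, so
$$S=\{x\in W\mid g_F(x)\le0\}.$$
The system $h=g_F|_W$ satisfies the CRCQ, because $\operatorname{rank}\nabla h_K=\operatorname{rank}\nabla g_{K\cup B}-|B|$. Also $|F|-\operatorname{rank}\nabla h(0)=\delta$.

We claim that $\pi P|_W$ straightens $h$ to order $k$. Condition (b) for the indices in $B$ gives $P-\pi P=o(\|x\|^k)$ on $S$. Fix $i\in F$, and parametrize $Z_i\cap W$ by a $C^k$ map $\zeta(z)=z+o(\|z\|)$, with $z\in W\cap\ker\ell_i$.

If $z$ is in the relative interior of the $i$th facet, then $\ell_j(z)<0$ for $j\in F\setminus\{i\}$, so $\zeta(tz)\in S$ for small $t>0$. Hence $\ell_i(\pi P(\zeta(tz)))=o(t^k)$. The Taylor polynomial of degree $k$ of $\ell_i\circ\pi P\circ\zeta$ therefore vanishes on a nonempty open subset of $W\cap\ker\ell_i$. It is thus zero, which proves the claim.

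Theorem 2.1 now straightens $h$ on $W$, and extending by the identity on $W^\perp$ gives (c). The last two assertions follow in the same way from Theorems 2.1 and 3.1. $\square$

The proof shows that (a) is equivalent to solvability of the finite linear system (1) for $h$.

The case $k=2$ decides a standard hypothesis of perturbation analysis. The set $S$ is *$C^2$-cone reducible* at $0$ if it is locally the preimage of a pointed closed convex cone under a $C^2$ submersion vanishing at $0$; see [3, Definition 3.135].

**COROLLARY 3.1** *Let $g$ be $C^2$ and satisfy the CRCQ. Then $S$ is $C^2$-cone reducible at $0$ if and only if there is a homogeneous quadratic map $q:\mathbb R^n\to\mathbb R^n$ such that*
$$\ell_i(q(y))=\langle y,\nabla^2g_i(0)y\rangle\quad\text{for all }i\in E\text{ and }y\in T\cap\ker\ell_i.$$

PROOF. Completing a submersion to a diffeomorphism shows that reducibility implies (a) of Theorem 3.3, with $k=2$. Projecting along $\operatorname{lin}T$ shows that (c) implies reducibility.

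For $P(x)=x+\frac12q(x)$, condition (b) says that $\ell_i(q(x))-\langle x,\nabla^2g_i(0)x\rangle$ is $o(\|x\|^2)$ on $S\cap Z_i$. This holds exactly when that quadratic form vanishes on the tangent cone to $S\cap Z_i$. By Corollary 2.1, this tangent cone is $T\cap\ker\ell_i$. $\square$

An obstruction can occur at each order from $2$ on.

**EXAMPLE 3.1** *Let $k\ge2$, and define $S\subset\mathbb R^3$ by*
$$g_0(x)=x_1+x_2^k\le0,\qquad g_s(x)=x_1+sx_2+s^2x_3\le0,\quad s=1,\dots,k+3.$$
*The CRCQ and MFCQ hold at $0$, and $\delta=\nu=k+1$. There is a $C^{k-1,1}$ straightening, but no local $C^k$ diffeomorphism fixing $0$ carries $S$ onto a closed cone.*

Any three gradients at $0$ are independent, which gives the CRCQ. The vector $(-1,0,0)$ verifies the MFCQ. Since $\ell_t(-s^2,2s,-1)=-(t-s)^2$, each constraint defines its own facet. The identity straightens $g$ to order $k-1$, so Theorem 2.1 gives the $C^{k-1,1}$ straightening.

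Suppose that a $C^k$ diffeomorphism exists. By the proof of Theorem 3.3, some polynomial chart $P$ of degree at most $k$ straightens $g$ to order $k$. Then $\ell_s\circ P$ vanishes on $\ker\ell_s$ for $s=1,\dots,k+3$. For fixed $\alpha$ and $\beta$, the vector $(-\alpha s,\ \alpha-\beta s,\ \beta)$ lies in $\ker\ell_s$. The polynomial
$$s\mapsto\big\langle(1,s,s^2),\,P(-\alpha s,\ \alpha-\beta s,\ \beta)\big\rangle$$
therefore has $k+3$ zeros. Its degree is at most $k+2$, so it also vanishes at $s=0$. Hence the first component of $P$ has the form $x_1(1+O(\|x\|))$. On the curve $(-t^k,t,0)\subset Z_0$ this equals $-t^k+o(t^k)$, contradicting (1).

Thus the orders $\nu-1$ and $\delta-1$ in Theorems 3.1 and 3.3 cannot be lowered when they are at least $2$. For $k=2$, five linear inequalities and one convex quadratic inequality satisfy the CRCQ and define a set that is not $C^2$-cone reducible.

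## 4. The variational condition

Although a $C^2$ chart may fail to exist, the chart of Theorem 2.2 is regular enough for sensitivity analysis. Throughout this section $g$ is $C^2$ and satisfies the CRCQ, $\Phi$ is given by (3), and $G(x)=\nabla\Phi(x)^{-T}$. The map $G$ is Lipschitz, with $G(0)=I_n$.

The change of coordinates rule [20, Exercise 6.7] gives, for $x$ near $0$,
$$v\in N_S(x)\iff G(x)v\in N_T(\Phi(x)). \tag{13}$$
Here $N_S$ may be the regular or the limiting normal cone, and normal cones are empty outside their sets. So a variational condition over $S$ is locally a variational inequality over $T$. The two problems even have the same multipliers. For $v\in N_S(x)$, put
$$M(x,v)=\{\lambda\in\mathbb R^I_+\times\mathbb R^J\mid\nabla g(x)^T\lambda=v,\ \lambda_ig_i(x)=0\text{ for all }i\}.$$

**PROPOSITION 4.1** *For $x\in S$ near $0$ and $v\in N_S(x)$,*
$$M(x,v)=\{\lambda\in\mathbb R^I_+\times\mathbb R^J\mid A^T\lambda=G(x)v\}.$$
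*Consequently, $M$ is Lipschitz in the Hausdorff distance on bounded sets of such pairs $(x,v)$.*

PROOF. One inclusion follows from (5). If $\lambda$ belongs to the right side, then (13) gives
$$0=\langle G(x)v,\Phi(x)\rangle=\sum_i\lambda_i\ell_i(\Phi(x)).$$
No term is positive, so $g_i(x)=0$ whenever $\lambda_i\ne0$. Now (5) gives $\lambda\in M(x,v)$. The last assertion follows from Hoffman's error bound [8], since the matrix $A$ is fixed. $\square$

The localized projector onto $S$ is Lipschitz [12]. Near the reference point, Proposition 4.1 therefore strengthens the continuity of its multipliers [11, Theorem 3.1] to Lipschitz continuity.

Now let $f$ be $C^1$, with $-f(0)\in N_S(0)$. Choose any $\bar\lambda\in M(0,-f(0))$, and put
$$L=\nabla f(0)+\sum_i\bar\lambda_i\nabla^2g_i(0),\qquad\mathcal K=T\cap f(0)^\perp.$$
We compare the solution maps
$$\Sigma(p)=\{x\mid p\in f(x)+N_S(x)\},\qquad\Sigma_0(q)=\{y\mid q\in Ly+N_{\mathcal K}(y)\}.$$

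**THEOREM 4.1** *Under the assumptions of this section, a local homeomorphism fixing $(0,0)$ carries $\operatorname{gph}\Sigma$ onto $\operatorname{gph}\Sigma_0$. It is strictly differentiable at $(0,0)$, with the identity as derivative. Moreover, the following are equivalent.*

(a) *$\Sigma$ has the Aubin property at $0$ for $0$.*

(b) *$\Sigma$ has a single-valued Lipschitz localization at $0$ for $0$.*

(c) *The normal map $z\mapsto L\Pi_{\mathcal K}(z)+z-\Pi_{\mathcal K}(z)$, where $\Pi_{\mathcal K}$ is the Euclidean projector, is coherently oriented: its linear pieces have determinants of one nonzero sign.*

PROOF. Put $r(x)=f(x)+\nabla g(x)^T\bar\lambda$, so that $r(0)=0$ and $\nabla r(0)=L$. Define
$$\Omega(p,x)=\big(L\Phi(x)+G(x)(p-r(x)),\ \Phi(x)\big).$$
The term $(G(x)-I_n)(p-r(x))$ is a product of Lipschitz maps that vanish at the origin, so its strict derivative there is zero. Hence $\Omega$ has the identity as strict derivative and is a local homeomorphism.

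Write $y=\Phi(x)$ and $\bar v=-f(0)=A^T\bar\lambda$. The polyhedral reduction lemma [7, Lemma 2E.4] states that, for $(y,\eta)$ near $(0,\bar v)$, one has $\eta\in N_T(y)$ if and only if $\eta-\bar v\in N_{\mathcal K}(y)$. Together with (13), it gives
$$x\in\Sigma(p)\iff G(x)(p-f(x))-\bar v\in N_{\mathcal K}(y).$$
If $y\in\mathcal K$, then $\sum_i\bar\lambda_i\ell_i(y)=0$, so $g_i(x)=0$ whenever $\bar\lambda_i\ne0$. By (5), $\bar v=G(x)\nabla g(x)^T\bar\lambda$. The last inclusion is therefore equivalent to $G(x)(p-r(x))\in N_{\mathcal K}(y)$, that is, to $\Omega(p,x)\in\operatorname{gph}\Sigma_0$.

For $\Sigma_0$, properties (a) and (b) are equivalent by the theorem of Dontchev and Rockafellar [6]. By positive homogeneity and Robinson's homeomorphism theorem [19], they are equivalent to (c).

Both graphs are locally closed. They have the same limiting normal cone at the origin, because $\Omega$ has the identity as strict derivative [16, Theorem 1.17]. That cone determines the Aubin property [20, Theorem 9.40]. Hence (a) and (c) are equivalent for $\Sigma$.

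Suppose that they hold, and let $x,x'\in\Sigma(p)$, with $p,x,x'$ near $0$. Write $(q,y)=\Omega(p,x)$ and $(q',y')=\Omega(p,x')$. The Lipschitz property of $\Sigma_0$ and strict differentiability give
$$\|y-y'\|=O(\|q-q'\|)=o(\|x-x'\|).$$
Since $\Phi$ is a chart, $x=x'$ when the neighborhoods are small enough. Together with (a), this proves (b). Finally, (b) implies (a). $\square$

Earlier invertibility theorems under the CRCQ are those of Pang and Ralph [17] for convex constraints and of Lu [11]. Ma and Sun [14] proved the equivalence of (a) and (b) for convex $C^2$-cone reducible sets, and showed that it fails for general convex sets. By Example 3.1, the CRCQ allows convex sets outside their class.
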